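# Sampling Error as Hidden Confounding: Optimal Augmentation for Finite-Sample Sensitivity Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariate balancing equations sharpen a sensitivity analysis, but in a finite sample even the true propensity scores violate them. Cui and Li (2025) therefore enlarge the sensitivity model before applying a bootstrap, and prove asymptotic validity for a fixed number of equations. We determine the enlargement needed in finite samples. Raise the bound on the log odds ratio by $\varepsilon$, and allow $k$ more units to be arbitrarily confounded. With $K$ equations, a product $k\varepsilon$ of order $K+\log(1/\alpha)$ is sufficient for coverage $1-\alpha$, and is necessary in the worst case. No bootstrap and no moment or rank conditions are needed, and true propensity scores may equal zero or one. The intervals cover a constant effect. Under heterogeneous effects they cover an average of the individual effects, with nonnegative weights close to the overlap weights. The key is a distribution-free theorem on exact balance. For arbitrary covariates and assignment probabilities, bounded nonnegative weights solve all $K$ equations at a cost that obeys a sharp chi-square bound with $K$ degrees of freedom. The expected entropy cost of exact balance is at most $2K$, and the constant $2$ is optimal.

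**Keywords**: covariate balance; marginal sensitivity model; overlap weights; over-identification; Wendel's theorem

## 1. Introduction

Causal conclusions from observational studies rest on unconfoundedness and overlap (Rosenbaum and Rubin 1983). A sensitivity analysis asks how much hidden confounding such a conclusion can withstand. For matched studies, many of these analyses are valid at every sample size (Rosenbaum 2002). For weighting estimators, the usual tool is the marginal sensitivity model of Tan (2006), with inference based on large-sample theory (Zhao et al. 2019).

Dorn and Guo (2023) showed that covariate balancing equations can greatly narrow the resulting bounds. Cui and Li (2025) combined such equations with a robust marginal sensitivity model, in which a fraction of the units may be arbitrarily confounded; see Wu and Li (2025) for matched studies. They also identified a basic difficulty. The equations over-identify the problem, so their sample versions exclude the true propensity scores. Their remedy is to enlarge, or *augment*, the sensitivity model before bootstrapping. Their theory keeps the number of equations fixed, assumes fourth moments and nonsingular covariance matrices, and needs an augmentation of larger order than $n^{-1/2}$. It does not say how much augmentation a given sample requires.

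In this paper we answer that question. We show that augmentation alone can absorb all of the sampling error, and that arbitrarily confounded units are what make a distribution-free answer possible. There are three results.

1. **The cost of exact balance** (Theorem 1). The true overlap weights can be made to solve any $K$ linear equations by a nonnegative perturbation of total divergence $O(K)$. The bounds are explicit and sharp, and they hold for all covariates and all assignment probabilities.
2. **Finite-sample sensitivity analysis** (Theorem 2). A program with explicit constants gives intervals that are valid simultaneously for all sensitivity models, with no overlap condition.
3. **The optimal augmentation** (Theorems 3 and 4). Cui and Li's plug-in bounds, computed from a fitted logistic model, become finite-sample confidence bounds when $k\varepsilon$ is of the order of the number of equations plus $\log(1/\alpha)$. This order cannot be improved.

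The closest precedents for Theorem 1 concern its two ingredients separately. Wendel (1962) and Cover (1965) found the probability that randomly signed vectors admit *some* nonnegative balancing weights, and Hayakawa et al. (2023) treated asymmetric distributions. Those weights may sit on only $K+1$ units. If negative weights are allowed, the quadratic cost of balance is a self-normalized statistic, bounded by Efron (1969) and Pinelis (1994). Negative weights, however, correspond to no propensity score.

Results that give both nonnegativity and small cost, such as those for empirical likelihood and entropy balancing, use large samples and regularity conditions (Owen 2001; Zhao and Percival 2017). Without such conditions, one might try to restore balance by a logistic regression with an offset, which is essentially the construction of Cui and Li. Chardon et al. (2026) proved that its likelihood cost has order $K\log(en/K)$ in the worst case when $K\ge3$. Our bounds do not depend on $n$.

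## 2. Framework and notation

### 2.1. Potential outcomes and treatment assignment

We have $n$ independent and identically distributed units. Unit $i$ has potential outcomes $Y_i(1)$ and $Y_i(0)$, treatment $Z_i\in\{0,1\}$, observed covariates $X_i$, unobserved covariates $U_i$, and observed outcome $Y_i=Y_i(Z_i)$. Let $n_z$ be the number of units with $Z_i=z$.

**Assumption 1.** $Z_i$ is independent of $(Y_i(1),Y_i(0))$ given $(X_i,U_i)$.

This holds automatically if $U_i=(Y_i(1),Y_i(0))$. The true and observable propensity scores are
$$p_i^\star=\mathbb P(Z_i=1\mid X_i,U_i)\in[0,1],\qquad p_i^\circ=\mathbb P(Z_i=1\mid X_i).$$
Given all covariates and potential outcomes, the $Z_i$ are independent Bernoulli$(p_i^\star)$ variables.

Put $\tau_i=Y_i(1)-Y_i(0)$, $v_i=p_i^\star(1-p_i^\star)$ and $V=\sum_i v_i$. For $w\in[0,\infty)^n$, define
$$\tau_w=\frac{\sum_i w_iv_i\tau_i}{\sum_i w_iv_i}. \tag{1}$$
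If the denominator vanishes, $\tau_w$ may be taken to be any real number. The choice $w_i\equiv1$ gives the sample overlap-weighted effect $\tau_{\rm o}$ (Li et al. 2018).

### 2.2. Robust marginal sensitivity model and plug-in bounds

A *sensitivity model* is any set $\mathcal M\subset[0,1]^n$ of candidates for $p^\star$. The main example is the sample version of the model of Cui and Li (2025). Given reference scores $q$ and parameters $(\Lambda_z,\delta_z)_{z=0,1}$, it consists of all $p$ for which at most $n_z\delta_z$ units in arm $z$ violate
$$|\operatorname{logit}p_i-\operatorname{logit}q_i|\le\log\Lambda_z. \tag{2}$$
We call those units *exceptional*. If $q_i\in\{0,1\}$, we read (2) as $p_i=q_i$.

The overlap-weighted estimator at $p$ is
$$\hat\tau(p)=\frac{\sum_i Z_i(1-p_i)Y_i}{\sum_i Z_i(1-p_i)}-\frac{\sum_i(1-Z_i)p_iY_i}{\sum_i(1-Z_i)p_i}.$$
Fix a vector $g$ of covariate functions. Call $p$ *balanced* if both denominators are positive and the same expression vanishes when $g(X_i)$ replaces $Y_i$. The *plug-in bounds* are the infimum and supremum of $\hat\tau(p)$ over balanced $p\in\mathcal M$. Cui and Li compute them by mixed-integer linear programming, or conservatively by linear programming.

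## 3. The distribution-free cost of exact balance

In this section, $Z_1,\dots,Z_n$ are independent Bernoulli variables with arbitrary means $p_i\in[0,1]$, and $a_1,\dots,a_n\in\mathbb R^K$ are arbitrary fixed vectors. The overlap weight of unit $i$ is $\omega_i=|Z_i-p_i|$. Its matching weight (Li and Greene 2013) is
$$m_i=\omega_i/\max(p_i,1-p_i)\in[\omega_i,2\omega_i].$$
The multipliers that make the overlap weights balance exactly form the cone
$$\mathcal B=\Big\{w\in[0,\infty)^n:\ \sum_i w_i(Z_i-p_i)a_i=0\Big\}.$$

For $0<\varepsilon\le\infty$, define the convex function
$$\Phi_\varepsilon(w)=\sup_{s\in\mathbb R,\ |s|\le\varepsilon}\,(1-e^{-s}-sw). \tag{3}$$
Then $\Phi_\infty(w)=w\log w-w+1$ is the entropy divergence. The function $\Phi_\varepsilon$ agrees with it on $[e^{-\varepsilon},e^{\varepsilon}]$ and is linear on either side of that interval. The cost of exact balance is
$$D_\varepsilon=\min\Big\{\sum_i m_i\Phi_\varepsilon(w_i):\ w\in\mathcal B,\ \max_i w_i\le e^{2\varepsilon}\Big\}.$$

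**Theorem 1.** *The following hold for all $n$, $K$, $(p_i)$ and $(a_i)$.*

*(i) For $0<\varepsilon\le1$ and $0\le\lambda<1$,*
$$\mathbb E\exp\{\lambda(e^{-3\varepsilon}D_\varepsilon-2\varepsilon K)\}\le(1-\lambda)^{-K/2}. \tag{4}$$
*Consequently, with probability at least $1-\alpha$,*
$$D_\varepsilon\le r(\varepsilon,K,\alpha)\equiv e^{3\varepsilon}\Big\{\big(\tfrac12+2\varepsilon\big)K+\sqrt{K\log(1/\alpha)}+\log(1/\alpha)\Big\}. \tag{5}$$

*(ii) $\mathbb ED_\infty\le2K$. For each $K$, the supremum of $\mathbb ED_\infty$ over $n$ and $(a_i)$ equals $2K$, already when $p_i\equiv1/2$.*

The right side of (4) is the moment generating function of $\chi^2_K/2$. This is the limit law of $D_\varepsilon$ when $p_i\equiv1/2$ and the $a_i$ are indicators of $K$ large strata. Indeed, with $n_{zj}$ units of stratum $j$ in arm $z$, we then have $D_\varepsilon=\sum_j(\sqrt{n_{1j}}-\sqrt{n_{0j}})^2$ with probability tending to one. So (4) is sharp as $\varepsilon\to0$, in both its scale and its degrees of freedom.

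Part (ii) is a quantitative form of the Wendel–Cover theorem. That theorem says that about $2K$ randomized units are needed before any nonnegative weights can balance $K$ generic covariates. Part (ii) says that, however large the sample and however irregular the covariates, exact balance never costs more on average than discarding $2K$ units would.

The cost can be split into a small change in every weight and the removal of a few units.

**Corollary 1.** *Let $0<\varepsilon\le1$. With probability at least $1-\alpha$ there is $w\in\mathcal B\cap[0,1]^n$ with all but $K$ coordinates in $\{0\}\cup[e^{-3\varepsilon},1]$ and*
$$\sum_{i:w_i=0}m_i\le e^{\varepsilon}\,r(\varepsilon,K,\alpha)/\varepsilon .$$

## 4. Finite-sample confidence sets for all sensitivity models

From now on, $K=\dim(g)+3$. Fix $0<\varepsilon\le1$ and let $r=r(\varepsilon,K,\alpha)$. Define $\mathcal I(\mathcal M)$ as the set of $\tau$ for which some $p\in\mathcal M$ and $w\in[0,e^{2\varepsilon}]^n$ satisfy
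$$\sum_i|Z_i-p_i|\,\Phi_\varepsilon(w_i)\le r,\qquad \sum_i w_i(Z_i-p_i)\big(1,\ g(X_i),\ Y_i-\tau Z_i\big)=0. \tag{6}$$
In the variables $p_i$ and $w_i|Z_i-p_i|$, the first constraint is convex and the others are linear. Hence (6) is a convex program whenever $\mathcal M$ is convex. This includes the marginal sensitivity model and the linear relaxation of the robust model.

**Theorem 2.** *Under Assumption 1, with probability at least $1-\alpha$ given all covariates and potential outcomes, there is $w\in[0,e^{2\varepsilon}]^n$ such that $\sum_i v_i\Phi_\varepsilon(w_i)\le r$ and*
$$\tau_w\in\mathcal I(\mathcal M)\quad\text{for every }\mathcal M\text{ that contains }p^\star .$$

If the effect is constant, then $\mathcal I(\mathcal M)$ covers it. If all $\tau_i\le c$, then $\tau_w\le c$. Rejecting when $\mathcal I(\mathcal M)\subset(c,\infty)$ is therefore a valid covariate-adjusted test of the bounded null hypothesis of Caughey et al. (2023). This step needs nonnegative weights.

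The event in Theorem 2 does not depend on $\mathcal M$. One may therefore scan all values of $(\Lambda_z,\delta_z)$ without adjustment. The reference $q$ may be fitted to the same data by any method, in which case the sensitivity parameters describe the distance between $p^\star$ and that fit.

The next result shows that $\tau_w$ is close to $\tau_{\rm o}$ and that the confidence sets are informative.

**Proposition 1.** *(i) Suppose that $V>0$ and $\gamma\equiv\sqrt{2e^\varepsilon r/V}+r/(\varepsilon V)<1$. The weights in Theorem 2 satisfy*
$$\sum_i v_i|w_i-1|\le\gamma V,\qquad |\tau_w-\tau_{\rm o}|\le\frac{\gamma}{1-\gamma}\max_i|\tau_i-\tau_{\rm o}|.$$

*(ii) If $\tau\in\mathcal I(\mathcal M)$, there is $p\in\mathcal M$ such that all residuals of the form $R_i=Y_i-\tau Z_i-\theta_0-\theta^\top g(X_i)$ satisfy*
$$\Big|\sum_i(Z_i-p_i)R_i\Big|\le\Big(2e^\varepsilon r\sum_iR_i^2\Big)^{1/2}+\frac r\varepsilon\max_i|R_i|.$$

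Suppose that some bounded residual makes the left side in (ii) of order $n$ throughout $\mathcal M$. For fixed $\varepsilon$ and $\alpha$, the value $\tau$ is then eventually excluded whenever $K=o(n)$.

By (i), a bound on effect heterogeneity converts Theorem 2 into coverage of $\tau_{\rm o}$. Some such restriction is unavoidable, for the reason given by Bahadur and Savage (1956). If $p_1^\star=1/2$, then $Y_1(1)$ is unobserved half of the time, and it can make $\tau_{\rm o}$ arbitrarily large.

## 5. Optimal augmentation of the plug-in bounds

We now return to the plug-in bounds of Section 2.2 and account for estimation of the propensity score.

**Condition 1.** For a known function $s$ with values in $\mathbb R^d$ and an unknown $\beta$, we have $\operatorname{logit}p_i^\circ=\beta^\top s(X_i)$. Moreover, $\eta\le p_i^\circ\le1-\eta$ for a constant $\eta>0$.

The condition concerns only the observable scores, so $p_i^\star$ may still equal zero or one. Let $\hat p$ be the maximum likelihood fit. To cover separated samples, define it as the maximizer of total Bernoulli entropy over $q\in[0,1]^n$ subject to $\sum_i(Z_i-q_i)s(X_i)=0$. This is the usual fit whenever the usual fit exists.

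The *$(\varepsilon,k)$-augmented bounds* are the plug-in bounds with reference $\hat p$, odds ratio limits $\Lambda_ze^\varepsilon$, and at most $n_z\delta_z+k$ exceptional units in arm $z$.

**Theorem 3.** *Suppose that Assumption 1 and Condition 1 hold. There is a constant $C_\eta$, depending only on $\eta$, with the following property. Let $0<\varepsilon\le1$ and*
$$k\varepsilon\ \ge\ C_\eta\{K+d+\log(1/\alpha)\}. \tag{7}$$
*With probability at least $1-\alpha$ given $X_1,\dots,X_n$, there is $w\in[0,\infty)^n$ such that:*

*(a) $\sum_i v_i|w_i-1|\le C_\eta\varepsilon V+k$;*

*(b) for all $\Lambda_z\in[1,1/\eta]$ and all $\delta_z$ with $n_1\delta_1+n_0\delta_0+k<n$, if $p^\star$ satisfies the robust model with reference $p^\circ$ and parameters $(\Lambda_z,\delta_z)$, then the $(\varepsilon,k)$-augmented bounds contain $\tau_w$.*

Thus one optimization for each endpoint gives a confidence interval. Both $\varepsilon$ and $k/n$ can be of order $\sqrt{\{K+d+\log(1/\alpha)\}/n}$, so the augmentation vanishes whenever $K+d=o(n)$. If the robust model is assumed for the population, one replaces $n_z\delta_z$ by a binomial quantile and adds its error probability, as in Cui and Li (2025, Corollary 1).

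The trade-off (7) is optimal even in a randomized experiment with known assignment probabilities.

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Let $\dim(g)\ge2$, $0<\varepsilon\le1$ and $0<\alpha\le1/2$, and put $N=K+\log(1/\alpha)$. Suppose that $N\ge C$, $n\ge N/\varepsilon^2$ and $k\varepsilon\le cN$. Take $p_i^\star=\hat p_i=1/2$, $\Lambda_z=1$ and $\delta_z=0$. Then, for some covariate values, the $(\varepsilon,k)$-augmented program is infeasible with probability greater than $\alpha$.*

In particular, raising the odds ratio limit by such an $\varepsilon$, with no additional exceptional units, gives no distribution-free guarantee, however large the sample.

## 6. Extensions and discussion

First, Theorem 1 extends beyond binary assignments. Let $O_1,\dots,O_n$ be a sample from any law $P$ on $\mathbb R^K$ with a finite mean, and let $r=r(\varepsilon,K,\alpha)$. With probability at least $1-\alpha$, there are weights $\bar w_i$ and a function $h$, all with values in $[0,e^{2\varepsilon}]$, such that
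$$\frac1n\sum_i\bar w_iO_i=\int o\,h(o)\,dP(o),\qquad \sum_i\Phi_\varepsilon(\bar w_i)\le r,\qquad n\int\Phi_\varepsilon(h)\,dP\le r .$$
To see this, take an independent copy $O'$ and apply (4) with $p_i=1/2$ to the symmetric vectors $O_i-O_i'$. For the optimal $w$, put $\bar w_i=\mathbb E(w_i\mid O)$ and $h(o)=n^{-1}\sum_i\mathbb E(w_i\mid O,O_i'=o)$. By Jensen's inequality, both divergences are at most $\mathbb E(D_\varepsilon\mid O)$, which also satisfies (4).

Second, the guarantees have a price. For $K=10$, $\alpha=0.05$ and $\varepsilon=0.1$, the radius (5) is about $20.9$, whereas the corresponding quantile of $\chi^2_{10}/2$ is about $9.2$. An asymptotic interval for a single prespecified model can be shorter. We have not optimized $C_\eta$, so Theorem 2 is the version suited to numerical use. We leave open the optimal dependence of (7) on $\eta$ and the extension to more than two treatments.

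## References

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27, 1115–1122.

Campi, M. C. and Garatti, S. (2008). The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.* 19, 1211–1230.

Caughey, D., Dafoe, A., Li, X. and Miratrix, L. (2023). Randomisation inference beyond the sharp null: bounded null hypotheses and quantiles of individual treatment effects. *J. R. Stat. Soc. B* 85, 1471–1491.

Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* 14, 326–334.

Cui, H. and Li, X. (2025). Robust sensitivity analysis via augmented percentile bootstrap under simultaneous violations of unconfoundedness and overlap. arXiv:2509.13169.

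Dorn, J. and Guo, K. (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *J. Amer. Statist. Assoc.* 118, 2645–2657.

Efron, B. (1969). Student's t-test under symmetry conditions. *J. Amer. Statist. Assoc.* 64, 1278–1302.

Hayakawa, S., Lyons, T. and Oberhauser, H. (2023). Estimating the probability that a given vector is in the convex hull of a random sample. *Probab. Theory Related Fields* 185, 705–746.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica* 46, 33–50.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 1302–1338.

Li, F., Morgan, K. L. and Zaslavsky, A. M. (2018). Balancing covariates via propensity score weighting. *J. Amer. Statist. Assoc.* 113, 390–400.

Li, L. and Greene, T. (2013). A weighting analogue to pair matching in propensity score analysis. *Int. J. Biostat.* 9, 215–234.

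Owen, A. B. (2001). *Empirical Likelihood*. Chapman and Hall/CRC.

Pinelis, I. (1994). Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. *Ann. Statist.* 22, 357–368.

Rosenbaum, P. R. (2002). *Observational Studies*, 2nd ed. Springer.

Rosenbaum, P. R. and Rubin, D. B. (1983). The central role of the propensity score in observational studies for causal effects. *Biometrika* 70, 41–55.

Tan, Z. (2006). A distributional approach for causal inference using propensity scores. *J. Amer. Statist. Assoc.* 101, 1619–1637.

Wendel, J. G. (1962). A problem in geometric probability. *Math. Scand.* 11, 109–111.

Wu, D. and Li, X. (2025). Sensitivity analysis for quantiles of hidden biases in matched observational studies. *J. Amer. Statist. Assoc.*

Zhao, Q. and Percival, D. (2017). Entropy balancing is doubly robust. *J. Causal Inference* 5.

Zhao, Q., Small, D. S. and Bhattacharya, B. B. (2019). Sensitivity analysis for inverse probability weighting estimators via the percentile bootstrap. *J. R. Stat. Soc. B* 81, 735–761.

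---

# Supplementary Material

## A1. Proof of Theorem 1

We bound $D_\varepsilon$ by the value of a linear program with random costs, and then decompose an expectation according to the optimal basis. Such decompositions are classical; see Koenker and Bassett (1978) and Campi and Garatti (2008). Here we avoid counting the bases. We compare each term with the probability of the same basis under a second cost distribution, and those probabilities sum to at most one.

### A1.1. A comparison lemma

Let $A$ have rows $a_i^\top$. Fix $\rho>0$ and $z\in\mathbb R^n$, and put $f(x)=z+\rho AA^\top x$. Each unit has thresholds $L_i\le H_i$ in $[-\infty,\infty]$. Consider the following five states.

| State | Requirement |
|---|---|
| $x_i=1$ | $f_i(x)<L_i$ |
| $0<x_i<1$ | $f_i(x)=L_i$ |
| $x_i=0$ | $L_i<f_i(x)<H_i$ |
| $-1<x_i<0$ | $f_i(x)=H_i$ |
| $x_i=-1$ | $f_i(x)>H_i$ |

Call $x\in[-1,1]^n$ an *equilibrium* if every unit meets the requirement of its state and the vectors $a_i$ with noninteger $x_i$ are linearly independent.

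**Lemma A1.** *There is at most one equilibrium.*

*Proof.* Let $x$ and $x'$ be equilibria. By the table, $x_i>x_i'$ implies $f_i(x)\le f_i(x')$, strictly unless both coordinates are noninteger. Hence
$$0\ge(x-x')^\top\{f(x)-f(x')\}=\rho\|A^\top(x-x')\|^2 .$$
So $A^\top(x-x')=0$ and $f(x)=f(x')$. The two vectors can then differ only where both are noninteger, and linear independence gives $x=x'$. ∎

For $j\in\{1,0,-1\}$ and $f\in\mathbb R$, let $\mathcal E_j(f)$ be the event that a pair $(L,H)$ meets the requirement of state $j$ at $f$.

**Lemma A2.** *Let $P$ and $P'$ be laws of pairs $L\le H$. Let $h(x,f,L,H)\ge0$ be measurable and let $C\ge1$. Suppose that:*

*(a) $\mathbb E_P\{h(j,f,L,H);\mathcal E_j(f)\}\le P'\{\mathcal E_j(f)\}$ for all $j$ and $f$;*

*(b) for some function $h_L$, we have $h(x,L,L,H)\le h_L(L)$ when $0<x<1$ and $L$ is finite, and $h_L(t)P(L\in dt)\le CP'(L\in dt)$ on $\mathbb R$;*

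*(c) the analogue of (b) holds for $-1<x<0$ at $f=H$.*

*If the pairs $(L_i,H_i)$ are independent with law $P$, then*
$$\mathbb E\Big\{\prod_i h(x_i,f_i(x),L_i,H_i);\ \text{an equilibrium }x\text{ exists}\Big\}\le C^K .$$

*Proof.* Fix a pattern $\sigma$ of states. Let $B$ be its set of noninteger units, and suppose that $(a_i)_{i\in B}$ is linearly independent, so that $|B|\le K$. For $t\in\mathbb R^B$, exactly one vector $x(t)$ has the prescribed integer coordinates and satisfies $f_i(x(t))=t_i$ on $B$. This is because the Gram matrix of $(a_i)_{i\in B}$ is invertible. Let $\mathcal D_\sigma$ be the set of $t$ for which the coordinates of $x(t)$ on $B$ lie in the prescribed open intervals.

Now let $t_i$ be $L_i$ or $H_i$, according to the state of $i\in B$. An equilibrium with pattern $\sigma$ exists exactly when $t\in\mathcal D_\sigma$ and every unit $i\notin B$ satisfies $\mathcal E_{\sigma_i}(f_i(x(t)))$. Given the thresholds on $B$, the expectation factorizes over $i\notin B$. Bound each factor by (a), and then bound the integral over $t\in\mathcal D_\sigma$ by (b) and (c).

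The contribution of $\sigma$ is therefore at most $C^K$ times the probability of an equilibrium with pattern $\sigma$ when the thresholds are independent with law $P'$. By Lemma A1, these events are disjoint for different patterns. Summing over $\sigma$ proves the claim. ∎

### A1.2. A linear program with random costs

Let $\xi_i$ be independent fair signs. Independently, let $T_i=\min(E_i-b,b')$, where the $E_i$ are independent standard exponential variables. With $\pi=e^{-b}$,
$$\mathbb P(T_i>t)=\pi e^{-t}\qquad(-b\le t<b').$$
Define $\chi(y,T)=c(|T|)\,|y-\mathbb 1\{T>0\}|$ and
$$G=\min\Big\{\sum_i\chi(y_i,T_i):\ y\in[0,1]^n,\ \sum_iy_i\xi_ia_i=0\Big\}.$$
For $0<\lambda<1$ and $0<\varepsilon\le1$, we use two choices of parameters.

| Case | $b$ | $b'$ | $c(s)$ | $\kappa$ | $\Delta$ |
|---|---|---|---|---|---|
| I | $2\varepsilon$ | $2\varepsilon$ | $\lambda e^{-\varepsilon}\min(s,\varepsilon)$ | $1-\sqrt{1-\lambda}$ | $2\lambda\varepsilon$ |
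| II | $\log\{2/(1-\lambda)\}$ | $\infty$ | $\lambda s$ | $\lambda$ | $0$ |

Put $\nu=1-\kappa$. In both cases, $\lambda/2\le\kappa\le\lambda$ and $|c(s)-\kappa s|\le\Delta$ for finite $s\in[0,b']$.

**Lemma A3.** *In both cases, $\mathbb Ee^G\le(e^\Delta/\nu)^K$.*

*Proof.* Set $(L_i,H_i)=(T_i,\infty)$ if $\xi_i=1$, and $(L_i,H_i)=(-\infty,-T_i)$ if $\xi_i=-1$. Every equilibrium then has the form $x_i=\xi_iy_i$ with $y_i\in[0,1]$. We apply Lemma A2 with
$$h=\exp\{\chi(|x|,T)+\kappa xf\}.$$

*Step 1: the integer states.* Let $\mu(f)$ and $\mu_0(f)$ be the left sides of Lemma A2(a) for $j=1$ and $j=0$. By symmetry, the left side for $j=-1$ is $\mu(-f)$, and $\mu_0$ is even. For $f\ge0$,
$$\begin{aligned}
2\mu(f)&=\pi e^{-\nu f}\,\mathbb 1\{f<b'\},\\
2\mu(-f)&=\pi e^{-\kappa f}\Big\{1+\int_0^{f\wedge b}e^{s+c(s)}ds\Big\},\\
2\mu_0(f)&=2-\pi-\pi e^{f\wedge b}+\pi\int_0^{f\wedge b'}e^{c(s)-s}ds+\pi e^{c(b')-b'}\mathbb 1\{f>b'\}.
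\end{aligned}$$
The last term is absent in Case II. Since $1+\int_0^fe^{s+c(s)}ds\le e^{f+c(f)}$,
$$\frac{d}{df}\,2\mu(-f)\ge\nu\pi e^{f+c(f)-\kappa f}\qquad(0<f<b). \tag{A1}$$
Thus $\bar\mu(f)=\mu(\max(f,-b))$ is nonincreasing and right-continuous, and $\bar\mu\ge\mu$.

*Step 2: the total mass is at most one.* Writing $\bar\mu(f-)$ for a left limit, we claim that
$$M(f)\equiv\frac2\pi\{\bar\mu(f-)+\bar\mu(-f)+\mu_0(f)-1\}\le0\qquad(f\ge0). \tag{A2}$$

In Case I, for $0\le f\le b$, the formulas of Step 1 give
$$M(f)=2\cosh(\nu f)-2\cosh f+\int_0^f(e^{s-\kappa f}+e^{-s})(e^{c(s)}-1)\,ds .$$
Put $u=\min(s,\varepsilon)$. Since $e^{-\varepsilon}\le1-\varepsilon/2$,
$$e^{-\varepsilon}u\le u-u^2/2\le u-\log\cosh u=\log(1+\tanh u).$$
Convexity in $\lambda$ gives $e^{c(s)}-1\le\lambda\tanh s$, so the integral is at most $2\lambda(\cosh f-1)$. Also,
$$\cosh(\nu f)-1\le\nu^2(\cosh f-1)=(1-\lambda)(\cosh f-1).$$
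Hence $M(f)\le0$. For $f>b$, we have $M(f)=M(b)+e^{-b}(e^{c(b)}-e^{\kappa b})\le0$, because $c(b)\le\lambda\varepsilon\le\kappa b$.

In Case II, with $u=f\wedge b$,
$$M(f)=\lambda\Big\{\frac{1-e^{-\nu f}}{\nu}-\frac{e^u-e^{-\lambda u}}{1+\lambda}\Big\}.$$
If $f\le b$, the first fraction is at most $f$. The second equals $(1+\lambda)^{-1}\int_{-\lambda f}^fe^sds$, which is at least $f$ by Jensen's inequality. If $f>b$, the first fraction is at most $1/\nu$, and the second is at least $(2/\nu-1)/(1+\lambda)=1/\nu$. This proves (A2).

*Step 3: the comparison law.* Let $W$ be uniform on $(0,1)$, and let $P'$ be the law of
$$L'=\sup\{f:\bar\mu(f)>W\},\qquad H'=-\sup\{f:\bar\mu(f)>1-W\},$$
where $\sup\emptyset=-\infty$. Then $\mathbb P(L'>f)=\bar\mu(f)$ and $\mathbb P(H'<f)=\bar\mu(-f)$. The only possible jump of $\bar\mu$ is at $b'$. Therefore (A2) and symmetry imply $L'\le H'$ and $\mathbb P(L'<f<H')\ge\mu_0(f)$ for all $f$. This is condition (a).

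For condition (b), let $0<x<1$ and $f=L=t$.

- If $t\ge0$, then $h=e^{(1-x)c(t)+\kappa xt}\le e^{\kappa t+\Delta}$.
- If $t<0$, then $h=e^{x\{c(|t|)-\kappa|t|\}}\le e^{c(|t|)-\kappa|t|+\Delta}$.

Take these bounds as $h_L$. The density of $L$ on $(-b,b')$ is $\pi e^{-t}/2$. The density of $L'$ is $\nu\pi e^{-t+\kappa t}/2$ on $(0,b')$, and (A1) bounds it from below on $(-b,0)$. In Case I, the atoms of $L$ and $L'$ at $b'$ have masses $\pi e^{-b'}/2$ and $\pi e^{-b'+\kappa b'}/2$. So (b) holds with $C=e^\Delta/\nu$, and (c) follows by symmetry.

*Step 4: existence of an equilibrium.* Fix the thresholds, and maximize
$$\sum_iy_i(T_i-\xi_iz_i)-\frac\rho2\Big\|\sum_iy_i\xi_ia_i\Big\|^2\qquad\text{over }y\in[0,1]^n .$$
Choose a maximizer whose set $B$ of noninteger coordinates is smallest. The vectors $(a_i)_{i\in B}$ are linearly independent. Otherwise the objective would be affine, and hence constant, along some direction supported on $B$, and we could shrink $B$.

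The first-order conditions show that $x_i=\xi_iy_i$ meets all requirements, except that a strict inequality may be an equality. Given $B$ and the integer coordinates, $x$ is an affine function of $(z_i)_{i\in B}$. An equality at some $j\notin B$ therefore confines $z$ to one of finitely many hyperplanes. By Fubini's theorem, for Lebesgue almost every $z$, an equilibrium exists almost surely.

*Step 5: conclusion.* At an equilibrium, $x^\top f(x)=x^\top z+\rho\|A^\top x\|^2$. The product in Lemma A2 is thus at least $\exp(G_\rho-\|z\|_1)$, where
$$G_\rho=\min_{y\in[0,1]^n}\Big\{\sum_i\chi(y_i,T_i)+\kappa\rho\Big\|\sum_iy_i\xi_ia_i\Big\|^2\Big\}.$$
Letting $z\to0$ through admissible values gives $\mathbb Ee^{G_\rho}\le(e^\Delta/\nu)^K$. By compactness, $G_\rho\uparrow G$ as $\rho\to\infty$. Monotone convergence completes the proof. ∎

### A1.3. Completion of the proof

*Reduction to fair signs.* Put $\xi_i=2Z_i-1$ and $\tilde a_i=\max(p_i,1-p_i)a_i$, so that $(Z_i-p_i)a_i=m_i\xi_i\tilde a_i$. Given $Z$, include each unit in a set $S$ independently with probability $m_i$. Then
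$$\mathbb P(i\in S,\xi_i=1)=\mathbb P(i\in S,\xi_i=-1)=\min(p_i,1-p_i).$$
Given $S$, its signs are therefore independent and fair. Define $G$ from $(\xi_i,\tilde a_i,T_i)_{i\in S}$, so that Lemma A3 applies.

Let $y$ be the minimizer of least norm. Put $w_i=\pi^{-1}\mathbb E(y_i\mid Z,i\in S)$, with $w_i=1$ if $m_i=0$. Then $0\le w_i\le e^b$. Taking the conditional expectation of the constraint on $y$ shows that $w\in\mathcal B$.

*The cost of $w$.* In Case I, let $\zeta=\lambda e^{-\varepsilon}$ and let $\tilde T$ be $T$ clipped to $[-\varepsilon,\varepsilon]$. In Case II, let $\zeta=\lambda$ and $\tilde T=T$. For $y\in[0,1]$ and any $s$,
$$\chi(y,T)=\zeta(\tilde T_+-y\tilde T)\ge\zeta\{\tilde T_+-(\tilde T-s)_+-sy\}.$$
For $|s|\le\varepsilon$ in Case I, and for $s\ge-b$ in Case II,
$$\mathbb E\{\tilde T_+-(\tilde T-s)_+\}=\int_0^s\mathbb P(T>t)\,dt=\pi(1-e^{-s}).$$
Hence $\mathbb E\{\chi(y_i,T_i)\mid Z,i\in S\}\ge\zeta\pi(1-e^{-s}-sw_i)$. Maximize over $s$ for each unit. In Case II, the restriction $s\ge-b$ is harmless because $w_i\le e^b$. We obtain
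$$\mathbb E(G\mid Z)\ge\lambda e^{-3\varepsilon}D_\varepsilon\ \ \text{(Case I)},\qquad \mathbb E(G\mid Z)\ge\tfrac12\lambda(1-\lambda)D_\infty\ \ \text{(Case II)}.$$

*The upper bounds.* In Case I, Jensen's inequality and Lemma A3 give (4). Since $-\log(1-\lambda)-\lambda\le\lambda^2/\{2(1-\lambda)\}$, Chernoff's bound gives (5), as in Laurent and Massart (2000, Lemma 1). In Case II, we get $\lambda(1-\lambda)\mathbb ED_\infty/2\le-K\log(1-\lambda)$. Letting $\lambda\downarrow0$ gives $\mathbb ED_\infty\le2K$.

*Sharpness in (ii).* Take $p_i=1/2$ and $a_i=t^{-i}u_i$, where any $K$ of the $u_i$ are linearly independent. Let $J$ be the largest $j\le n$ for which some $\theta$ satisfies $\xi_i\theta^\top u_i>0$ for all $i\le j$. The theorem of Wendel (1962) and Cover (1965) states that
$$\mathbb P(J\ge j)=2^{1-j}\sum_{l=0}^{K-1}\binom{j-1}{l}\qquad(1\le j\le n).$$
This is the probability that at least $j$ fair tosses are needed to obtain $K$ heads. So $\mathbb EJ\to2K$ as $n\to\infty$.

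By (3) and the definition of $\mathcal B$, we have $D_\infty\ge\sum_i\{1-\exp(-\xi_i\theta^\top a_i)\}$ for every $\theta$. Multiply the separating vector for $J$ by $t^{J+1/2}$ and let $t\to\infty$. The first $J$ terms tend to one and the others tend to zero. Thus $\liminf_{t\to\infty}\mathbb ED_\infty\ge\mathbb EJ$, which proves Theorem 1. ∎

## A2. Proof of Corollary 1

We need the following standard rounding fact.

**Lemma A4.** *Minimize a sum of continuous piecewise linear functions of single coordinates over a compact box, subject to $K$ feasible linear equations. Some minimizer has all but $K$ coordinates at breakpoints or endpoints.*

*Proof.* Take a minimizer with the fewest other coordinates. If there are more than $K$, some nonzero direction supported on them preserves the equations. The objective is locally affine in that direction, and hence constant. Moving until a coordinate reaches a breakpoint or endpoint gives a contradiction. ∎

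*Proof of Corollary 1.* By (3), $\Phi_\varepsilon(w)\ge\varepsilon(e^{-\varepsilon}-w)_+$. On the event (5), the minimum of $\sum_im_i(e^{-\varepsilon}-w_i)_+$ over $\mathcal B\cap[0,e^{2\varepsilon}]^n$ is therefore at most $r/\varepsilon$. Lemma A4 gives a minimizer with all but $K$ coordinates in $\{0,e^{-\varepsilon},e^{2\varepsilon}\}$. Each zero coordinate contributes $m_ie^{-\varepsilon}$ to the objective. Dividing the minimizer by $e^{2\varepsilon}$ proves the claim. ∎

## A3. Proof of Theorem 2 and Proposition 1

*Proof of Theorem 2.* Condition on all covariates and potential outcomes, and define the fixed vectors
$$a_i=\big((1-p_i^\star)Y_i(1)+p_i^\star Y_i(0),\ \ 1-p_i^\star,\ \ 1,\ \ g(X_i)\big)\in\mathbb R^K. \tag{A3}$$
Checking the two values of $Z_i$ shows that, for every $\tau$,
$$(Z_i-p_i^\star)(Y_i-\tau Z_i)=(Z_i-p_i^\star)(a_{i1}-\tau a_{i2})+v_i(\tau_i-\tau).$$
Form $\mathcal B$ from $p^\star$ and (A3). Every $w\in\mathcal B$ then satisfies
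$$\begin{aligned}
\sum_iw_i(Z_i-p_i^\star)\big(1,g(X_i)\big)&=0,\\
\sum_iw_i(Z_i-p_i^\star)(Y_i-\tau Z_i)&=\sum_iw_iv_i(\tau_i-\tau).
\end{aligned} \tag{A4}$$
On the event (5), take $w$ attaining $D_\varepsilon$. Since $v_i\le\omega_i\le m_i$, both $\sum_iv_i\Phi_\varepsilon(w_i)$ and $\sum_i\omega_i\Phi_\varepsilon(w_i)$ are at most $r$. By (A4), the triple $(p^\star,w,\tau_w)$ satisfies (6). It does not depend on $\mathcal M$. ∎

*Proof of Proposition 1.* Suppose that $u_i\ge0$ and $\sum_iu_i\Phi_\varepsilon(w_i)\le r$. For $0<t\le\varepsilon/\max_i|R_i|$, take $s=-t|R_i|\operatorname{sign}(w_i-1)$ in (3). Since $e^{-s}-1+s\le e^\varepsilon s^2/2$,
$$\sum_iu_i|w_i-1||R_i|\le\frac rt+\frac{te^\varepsilon}{2}\sum_iu_iR_i^2 .$$
Minimizing over the permitted $t$ gives
$$\sum_iu_i|w_i-1||R_i|\le\Big(2e^\varepsilon r\sum_iu_iR_i^2\Big)^{1/2}+\frac r\varepsilon\max_i|R_i|.$$

For (i), take $u_i=v_i$ and $R_i=1$, and use
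$$\tau_w-\tau_{\rm o}=\frac{\sum_iv_i(w_i-1)(\tau_i-\tau_{\rm o})}{\sum_iv_iw_i}.$$
For (ii), take $u_i=|Z_i-p_i|\le1$, and note that (6) gives $\sum_iw_i(Z_i-p_i)R_i=0$. ∎

## A4. Proof of Theorem 3

Put $N=K+d+\log(1/\alpha)$. Below, $c$ and $C$ denote positive constants that depend only on $\eta$.

*Step 1: the logistic fit.* Condition on the observed covariates only. Apply Theorem 1(i) with probabilities $p_i^\circ$, vectors $s(X_i)$, parameter $\eta/2$ and level $\alpha/2$. The resulting multipliers $w_i^\circ$ are at most $e^\eta\le1/(1-\eta)$. Hence $q_i=Z_i-w_i^\circ(Z_i-p_i^\circ)$ lies in $[0,1]$, and $\sum_i(Z_i-q_i)s(X_i)=0$.

We have $\Phi_{\eta/2}(w)\ge c(w-1)^2$ on $[0,e^\eta]$, and the matching weights are at least $\eta$. With probability at least $1-\alpha/2$, the Bernoulli Kullback–Leibler divergences therefore satisfy
$$\sum_i{\rm KL}(q_i\|p_i^\circ)\le\sum_i\frac{(q_i-p_i^\circ)^2}{p_i^\circ(1-p_i^\circ)}\le CN .$$
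Because $p^\circ$ follows the logistic model, the left side equals negative entropy plus a constant on the set that defines $\hat p$. So $\hat p$ minimizes it there, and Pinsker's inequality gives $\sum_i(\hat p_i-p_i^\circ)^2\le CN$.

Let $J_0=\{i:|\hat p_i-p_i^\circ|>\eta/2\}$. For $i\notin J_0$, put $f_i=\operatorname{logit}\hat p_i-\operatorname{logit}p_i^\circ$. Then
$$|J_0|\le CN,\qquad\max_{i\notin J_0}|f_i|\le C,\qquad\sum_{i\notin J_0}f_i^2\le CN. \tag{A5}$$

*Step 2: exact balance near the truth.* Let $J=\{i:|\operatorname{logit}p_i^\star|\le2\log(1/\eta)\}$. This set contains every unit that satisfies (2) with $p=p^\star$, $q=p^\circ$ and $\Lambda_z\le1/\eta$. On $J$, the weight $\omega_i=|Z_i-p_i^\star|$ lies in $[\eta^2/2,1-\eta^2/2]$.

Now condition on all covariates and potential outcomes. Apply Corollary 1 with probabilities $p_i^\star$, vectors (A3), parameter $\varepsilon_0=\eta^2\varepsilon/12$ and level $\alpha/2$. Call the multipliers $w_i'$, and put $p_i'=Z_i-w_i'(Z_i-p_i^\star)\in[0,1]$. We work on the intersection of the events of Steps 1 and 2, which has probability at least $1-\alpha$ given the observed covariates.

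Let $J_1=\{i\in J\setminus J_0:w_i'\ge e^{-3\varepsilon_0}\}$. Corollary 1 and (A5) give $|J\setminus J_1|\le CN/\varepsilon$. The derivative of $\operatorname{logit}\omega$ with respect to $\log\omega$ is $1/(1-\omega)$, so
$$|\operatorname{logit}p_i'-\operatorname{logit}p_i^\star|\le6\varepsilon_0/\eta^2=\varepsilon/2\qquad(i\in J_1).$$

*Step 3: moving the estimation error onto few units.* For $i\in J_1$, define
$$I_i=\{p:|\operatorname{logit}p-\operatorname{logit}p_i^\star-f_i|\le\varepsilon\}\subset[c,1-c].$$
By Step 2 and (A5),
$$\sum_{i\in J_1}\operatorname{dist}(p_i',I_i)\le\sum_{i\in J_1}(|f_i|-\varepsilon/2)_+\le\sum_{i\in J_1}\frac{f_i^2}{2\varepsilon}\le\frac{CN}\varepsilon .$$
Minimize $\sum_{i\in J_1}\operatorname{dist}(p_i,I_i)$ over all $p\in[0,1]^n$ that agree with $p'$ outside $J_1$ and satisfy $\sum_i(Z_i-p_i)a_i=0$. The vector $p'$ is feasible. By Lemma A4, some minimizer $p$ has all but $K$ of its coordinates on $J_1$ in $I_i\cup\{0,1\}$. Each coordinate in $\{0,1\}$ contributes at least $c$ to the objective. Hence $J_2=\{i\in J_1:p_i\in I_i\}$ satisfies
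$$|J\setminus J_2|\le CN/\varepsilon\le k,$$
provided that $C_\eta$ is large enough. Define $w_i=|Z_i-p_i|/\omega_i$ on $J_1$ and $w_i=w_i'$ elsewhere. Then $Z_i-p_i=w_i(Z_i-p_i^\star)$ for all $i$, so $w\in\mathcal B$.

*Step 4: proof of (b).* For $i\in J_2$,
$$|\operatorname{logit}p_i-\operatorname{logit}\hat p_i|\le|\operatorname{logit}p_i^\star-\operatorname{logit}p_i^\circ|+\varepsilon .$$
Thus $p$ lies in the augmented model whenever $p^\star$ lies in the original one. In that case $|J|\ge n-n_1\delta_1-n_0\delta_0>k$, so $J_2$ is nonempty and some weight $|Z_i-p_i|$ is positive.

By (A4), the two denominators of $\hat\tau(p)$ are equal, and hence both are positive. The same identities show that $p$ is balanced and that $\hat\tau(p)=\tau_w$. Neither $p$ nor $w$ depends on $(\Lambda_z,\delta_z)$.

*Step 5: proof of (a).* Since $v_i\le m_i$, Corollary 1 gives
$$\sum_{i\notin J_1}v_i|w_i-1|\le3\varepsilon_0V+CN/\varepsilon .$$
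On $J_1$, we have $v_i|w_i-1|\le|p_i-p_i^\star|\le1$. On $J_2$, moreover, $|p_i-p_i^\star|\le\varepsilon+|f_i|\le2\varepsilon+f_i^2/\varepsilon$. Finally, $|J_2|\le CV$ because $v_i\ge c$ on $J$. Summing these bounds gives $\sum_iv_i|w_i-1|\le C\varepsilon V+CN/\varepsilon$, which proves (a) for large enough $C_\eta$. ∎

## A5. Proof of Theorem 4

Let the coordinates of $g$ be indicators of disjoint blocks of units, with any unused coordinates equal to zero. Balance forces the treated weight in every block to be the same multiple of the control weight in that block.

Consider a block of size $b$, and let $S$ be the sum of $2Z_i-1$ over it. A nonexceptional weight differs from $1/2$ by at most $\varepsilon/4$, and an exceptional weight differs from $1/2$ by at most $1/2$. If the common multiple is at most one, the block must therefore contain at least $S-\varepsilon b/2$ exceptional units. If the multiple is at least one, the block must contain at least $-S-\varepsilon b/2$. The program allows at most $2k$ exceptional units in total.

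Let $m=\lfloor\varepsilon^{-2}\rfloor$, so that $\varepsilon m\le\sqrt m$ and $\sqrt m\ge1/(\sqrt2\,\varepsilon)$. Call a group of $m$ units *high* if its sum $S$ is at least $3\sqrt m/4$, and *low* if $S\le-3\sqrt m/4$. Since $\mathbb ES^4\le3m^2$, the Paley–Zygmund inequality and symmetry show that each event has probability at least $(7/16)^2/6>1/32$.

First suppose that $K\ge\log(1/\alpha)$. Use $K-3$ blocks of one group each. By Chernoff's bound, at least $(K-3)/64$ blocks are high and at least $(K-3)/64$ are low, with probability at least $1-2e^{-(K-3)/256}$. This exceeds $1/2$ when $C$ is large. On this event, feasibility requires $2k\ge(K-3)\sqrt m/256$.

Next suppose that $K<\log(1/\alpha)$. Use two blocks of $L=\lfloor\log(1/\alpha)/7\rfloor$ groups each. With probability at least $32^{-2L}>\alpha$, all groups in the first block are high and all groups in the second are low. On this event, feasibility requires $2k\ge L\sqrt m/4$.

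Both designs use at most $N/\varepsilon^2$ units in their blocks. For large $C$, both requirements bound $k\varepsilon$ below by an absolute constant times $N$. Taking $c$ smaller than that constant proves Theorem 4. ∎
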